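\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\nrm}[1]{\|#1\|_2}
\newcommand{\ROWS}{\textnormal{\textbf{EIG-ROWS}}}

\begin{document}
\title{Deterministic Divide-and-Conquer for Definite Pencils\\ in Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic, inverse-free algorithm that diagonalizes any $n\times n$ definite pencil $(A,B)$ to accuracy $\xi$ in $O(n^{\omega_0}+n\log^4(n)\log\log(1/\xi))$ exact arithmetic operations, where matrix multiplication costs $O(n^{\omega_0})$ and $\omega_0>2$. Neither $A$ nor $B$ needs to be positive definite, and the Crawford number appears neither in the input nor in the cost. The structured solver of Demmel, Dumitriu, and Schneider, by comparison, is randomized, requires a lower bound on the Crawford number, and has an operation bound exceeding $\log(n/\xi)$ matrix products. The improvement comes from (1) a congruence reduction of $A+iB$ to bidiagonal form that cannot break down and (2) a divide-and-conquer procedure that rebuilds an eigenvector matrix from a small number of its rows. We also prove that, for each fixed $n\geq 3$, the dependence on $\xi$ is optimal, even for randomized algorithms that take square roots.
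\end{abstract}

{\small
\noindent\textbf{Keywords:} Definite matrix pencil, Crawford number, band reduction, divide-and-conquer, arithmetic complexity

\noindent\textbf{MSC Class:} 15A22, 65F15, 68Q25}

\section{Introduction}\label{sec:intro}
A pencil $(A,B)$ of $n\times n$ Hermitian matrices is \textit{definite} when its \textit{Crawford number}
\[
\gamma(A,B)=\min_{\nrm{x}=1}|x^H(A+iB)x|
\]
is nonzero. The generalized eigenvalue problem $Av=\lambda Bv$ then has a basis of eigenvectors that diagonalizes both matrices by congruence. Given $\nrm A,\nrm B\leq1$ and $\xi\in(0,1)$, we look for an invertible $X$ with unit columns and real diagonal $\Lambda_A,\Lambda_B$ such that
\begin{equation}\label{eq:goal}
\nrm{X^HAX-\Lambda_A}\leq\xi\qquad\text{and}\qquad\nrm{X^HBX-\Lambda_B}\leq\xi .
\end{equation}
Costs are measured against matrix multiplication, which we assume takes $O(n^{\omega_0})$ operations for a fixed $2<\omega_0\leq3$.

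Banks et al.\ \cite{BGKS} showed that a randomly perturbed matrix can be diagonalized with the work of $O(\log^2(n/\xi))$ matrix products. Demmel, Dumitriu, and Schneider carried this over to arbitrary pencils without using inversion \cite{DDS1}, and then specialized to the definite case \cite{DDS}. Their main result \cite[Corollary 4.4]{DDS} assumes that a bound $\gamma\leq\gamma(A,B)$ is known and that $\xi<n\gamma/\sqrt2$. It attains \eqref{eq:goal}, with probability $1-O(n^{-1})$, in
\begin{equation}\label{eq:old}
O\big(n^{\omega_0}\log(n/\xi)\log(\log(n/\xi)+\log(n)\log(\gamma^{-1}))\big)
\end{equation}
operations. More is known when $B=I$, where Sobczyk \cite{Sob} obtained a deterministic algorithm of complexity $O(n^{\omega_0}\log(n)+n^2\,\mathrm{polylog}(n/\xi))$ by way of tridiagonal reduction.

A definite pencil can be converted to a single Hermitian matrix once a positive definite combination of $A$ and $B$ is in hand. However, the standard search for such a combination \cite{CM,GHT} spends a dense factorization on each trial, and the set of successful combinations can be arbitrarily narrow. Reaching the cost of a constant number of matrix products along this route therefore raises two questions:
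\begin{enumerate}
\item Can a good combination be located with $O(n^{\omega_0})$ dense work, without inversion and however small $\gamma(A,B)$ is?
\item Can the factor $\log(n)$ be removed from the Hermitian problem? In tridiagonal reduction it arises from multiplying together $\log(n)$ dense unitary matrices, one for each halving of the bandwidth.
\end{enumerate}

We resolve both. For the first, we note that every compression of $A+iB$ is nonsingular. This is exactly what is needed to reduce $A+iB$ to bidiagonal form by congruence using only products and QR factorizations, after which the search is cheap. For the second, we never form the long product. We carry only a few rows through the reduction and recover the remaining entries of the eigenvector matrix from a diagonal Sylvester equation. The resulting algorithm (Theorem~\ref{thm:main}) is deterministic and inverse-free, applies to every definite pencil and every $\xi\in(0,1)$, and takes
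\begin{equation}\label{eq:new}
O\big(n^{\omega_0}+n\log^4(n)\log\log(1/\xi)\big)
\end{equation}
operations. In particular, the cost is $O(n^{\omega_0})$ for all $\xi\geq2^{-2^n}$. The output also has backward error at most $\xi/n$ and satisfies $\kappa_2(X)\leq2\sqrt{n/\gamma(A,B)}$. For fixed $n\geq3$, the bound \eqref{eq:new} is optimal as $\xi\to0$ (Theorem~\ref{thm:lower}). Table~\ref{tab} places it next to its closest predecessors.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|lll}
Method & Input & Deterministic & Complexity\\\hline
General \cite{DDS1} & Any pencil & No & $O(n^{\omega_0}\log^2(n/\xi))$\\
Structured \cite{DDS} & Definite pencil and $\gamma$ & No & \eqref{eq:old}\\
Hermitian \cite{Sob} & Hermitian matrix & Yes & $O(n^{\omega_0}\log(n)+n^2\,\mathrm{polylog}(n/\xi))$\\
Theorem~\ref{thm:main} & Definite pencil & Yes & $O(n^{\omega_0}+n\log^4(n)\log\log(1/\xi))$
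\end{tabular}
\caption{Exact-arithmetic operation counts for diagonalization to accuracy $\xi$.}\label{tab}
\end{table}

Like the result of \cite{DDS} that it improves, ours is a theorem about exact arithmetic. We make no claim about floating-point stability or communication cost.

Section~\ref{sec:background} collects the facts we need about definite pencils and fast linear algebra. Section~\ref{sec:angle} answers the first question, while Section~\ref{sec:dnc} answers the second and proves the main theorem. Section~\ref{sec:compare} contains further comparisons and the lower bound.

\subsection{Notation}
We write $M^H$ for the conjugate transpose, $\nrm{\cdot}$ for the spectral norm, $\kappa_2$ for the associated condition number, and $\mathcal F(M)=\{x^HMx:\nrm x=1\}$ for the field of values. Matrices $M$ and $S^HMS$ with $S$ invertible are \textit{congruent}. The rows and columns of $M$ indexed by a set $J$ are $M(J,:)$ and $M(:,J)$, and $\mathbf 1$ is the all-ones vector. We set $\beta=\omega_0-2\in(0,1]$. Logarithms are binary and, inside $O(\cdot)$, are taken to be at least one. Implied constants depend only on the matrix multiplication routine.

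An \textit{operation} is an exact real addition, subtraction, multiplication, division, square root, or comparison. An algorithm is \textit{inverse-free} if its matrix computations are products, QR factorizations, and entrywise operations. Thus only diagonal matrices are ever inverted.

\section{Background}\label{sec:background}
For $u\in\mathbb C$, define the Hermitian matrix
\[
C(u)=\re(u)A+\im(u)B .
\]
If $\nrm A,\nrm B\leq1$, then $\nrm{C(u)}\leq\sqrt2|u|$. Definiteness can be expressed through this family.

\begin{thm}[Stewart \cite{Stewart}]\label{thm:stewart}
If $(A,B)$ is definite, then $\gamma(A,B)=\max_{|u|=1}\lambda_{\min}(C(u))$, and $A$ and $B$ are simultaneously diagonalizable by congruence.
\end{thm}

The $u$ for which $C(u)$ is positive definite form an open convex cone that excludes zero. This cone meets the unit circle in an arc of length at most $\pi$, which we call the \textit{definite arc}. Its midpoint is nearly as good as the maximizer in Theorem~\ref{thm:stewart}.

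\begin{lem}\label{lem:mid}
The midpoint $u_*$ of the definite arc satisfies $\lambda_{\min}(C(u_*))\geq\frac12\gamma(A,B)$.
\end{lem}
\begin{proof}
For a unit vector $x$, the function $\phi(\theta)=x^HC(e^{i\theta})x$ has $\phi''=-\phi\leq0$ on the closed arc. As a minimum of such functions, $\lambda_{\min}(C(e^{i\theta}))$ is concave and nonnegative there. The middle angle is a convex combination of the maximizing angle and one endpoint, with weight at least $\frac12$ on the former.
\end{proof}

Unlike the maximizer, $u_*$ is unchanged by congruence. We may therefore compute it from any congruent pencil, regardless of the conditioning of the transformation.

\subsection{Fast Building Blocks}
A full QR factorization of a matrix with at most $m$ rows and columns, of any rank, takes $O(m^{\omega_0})$ operations \cite{Schonhage,DDH}. For $k\leq m$, splitting into $k\times k$ blocks gives the following costs for products.
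\begin{itemize}
\item If one of the three dimensions is $O(k)$ and the others are $O(m)$, the cost is $O(m^2k^\beta)$.
\item If two dimensions are $O(k)$ and the third is $O(m)$, the cost is $O(mk^{1+\beta})$. The same bound holds for multiplying an $m\times m$ matrix of bandwidth $O(k)$ by another such matrix or by a $k\times m$ matrix.
\end{itemize}

We also need a tridiagonal eigensolver that returns only a few linear combinations of the rows of its eigenvector matrix. The version below adapts the methods of Cuppen \cite{Cuppen} and Gu and Eisenstat \cite{GE}. Its proof is in Appendix~\ref{sec:appendix}.

\begin{prop}\label{prop:tri}
Let $T$ be Hermitian tridiagonal of order at most $m$ with $\nrm T\leq2$. Let $Y$ have at most $k$ rows, $1\leq k\leq m$, and let $\epsilon\in(0,1]$. A deterministic, inverse-free algorithm computes a real diagonal $\Lambda$ and the product $YV$, for a unitary $V$ with $\nrm{T-V\Lambda V^H}\leq\epsilon$, in
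\[
O\big(m^2k^\beta+m\log^3(m)\log\log(m/\epsilon)\big)
\]
operations.
\end{prop}

\begin{cor}\label{cor:roots}
Suppose a real polynomial $p$ of degree at most $n$ has all of its roots in $[-R,R]$, where $R\geq1$. Its sorted roots can be approximated to within $\tau\in(0,1]$ in $O(n^2+n\log^3(n)\log\log(nR/\tau))$ operations.
\end{cor}
\begin{proof}
We use a construction of Schmeisser \cite{Schmeisser}. Let $p_0$ and $p_1$ be the monic multiples of $p$ and $p'$. Once their gcd is divided out, their roots are simple and strictly interlace. The Euclidean algorithm therefore takes the form $p_{j-1}=(x-a_j)p_j-c_jp_{j+1}$, with $c_j>0$ and the degree falling by one at each step, until the remainder vanishes. The symmetric tridiagonal matrix with diagonal entries $a_j$ and off-diagonal entries $\sqrt{c_j}$ has characteristic polynomial $p_0/\gcd(p_0,p_1)$. Repeating with the gcd and taking a direct sum gives, in $O(n^2)$ operations overall, a tridiagonal $T$ with characteristic polynomial $p_0$. Now apply Proposition~\ref{prop:tri} to $T/R$ with $k=1$ and $\epsilon=\tau/R$, and use Weyl's inequality.
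\end{proof}

\section{Locating a Positive Definite Combination}\label{sec:angle}
In this section we compute $u_*$. We work with $M=A+iB$, for which definiteness reads $0\notin\mathcal F(M)$. This property passes to congruent matrices and to principal submatrices.

\subsection{Preliminaries}
\begin{defn}
The \textit{$b$-partition} of a square matrix groups its indices into consecutive sets of size $b$, the last of which may be shorter. The matrix is \textit{$b$-bidiagonal} (respectively \textit{$b$-tridiagonal}) if it is block upper bidiagonal (respectively block tridiagonal) in this partition.
\end{defn}

A unitary transformation of two adjacent block indices can be chosen to annihilate one block. A general congruence has enough freedom to annihilate two, and definiteness guarantees that it is invertible.

\begin{lem}\label{lem:local}
Let $1\leq d'\leq d$, let $M_0$ have order $d+d'$ with $0\notin\mathcal F(M_0)$, and let $K\in\mathbb C^{d\times(d+d')}$. Two QR factorizations and one product yield an invertible $S=[S_1,\;S_2]$, where $S_2$ has $d'$ columns, such that
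\[
KS_2=0\qquad\text{and}\qquad S_2^HM_0S_1=0 .
\]
If $M_0=I$, then $S$ is unitary.
\end{lem}
\begin{proof}
Take for $S_2$ the last $d'$ columns of the unitary factor in a full QR factorization of $K^H$. Take for $S_1$ the last $d$ columns of the unitary factor of $M_0^HS_2$. Both identities hold, and each $S_j$ has orthonormal columns, which settles the case $M_0=I$. If $x=S_1y_1=S_2y_2$, then $x^HM_0x=y_2^HS_2^HM_0S_1y_1=0$, and hence $x=0$. The ranges of $S_1$ and $S_2$ thus intersect trivially, so $S$ is invertible.
\end{proof}

\subsection{Band Reduction Two Ways}
We insert Lemma~\ref{lem:local} into the bulge-chasing pattern of Schwarz \cite{Schwarz}, halving the block size repeatedly as Sch\"onhage did \cite{Schonhage}. The unitary reduction in the second item below is classical. We record it because Section~\ref{sec:dnc} needs the cost of applying it to a few rows.

\begin{prop}\label{prop:halve}
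Let $d,k,m$ be powers of two with $2d\leq m$ and $d\leq k\leq m$, and let $M$ have order at most $m$. The following can be done without inversion.
\begin{enumerate}
\item If $M$ is $2d$-bidiagonal and $0\notin\mathcal F(M)$, compute a congruent $d$-bidiagonal matrix in $O(m^2d^\beta)$ operations.
\item If $M$ is Hermitian and $2d$-tridiagonal and $Y$ has at most $k$ rows, compute a $d$-tridiagonal $Q^HMQ$ and the product $YQ$, for a unitary $Q$, in $O(m^2k^\beta)$ operations.
\end{enumerate}
\end{prop}
\begin{proof}
Write $M_{a,c}$ for the blocks of the current matrix in the $d$-partition, and let $N\leq m/d$ be the number of block rows. Initially $M_{a,c}=0$ for $c-a>3$. A \textit{step at $j$} applies to the block indices $(j-1,j)$ the congruence $S$ of Lemma~\ref{lem:local}.

We begin with (1), where $M_0$ is taken to be the principal submatrix on these two indices. The lemma always applies, and the step leaves $M_{j,j-1}=0$. First perform a step with $K=0$ at each even $j$. The matrix remains $2d$-bidiagonal and becomes block upper triangular in the $d$-partition. All later steps preserve block triangularity, since the only lower block they could fill is $M_{j,j-1}$.

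Next, for $w=3$ and then $w=2$, we lower the upper block bandwidth from $w$ to $w-1$. This is done in sweeps $i=1,\ldots,N-w$. At the start of sweep $i$, the bandwidth is at most $w$ and $M_{a,a+w}=0$ for $a<i$. The sweep performs steps at $j=i+w,\,i+2w,\ldots$ for as long as $j\leq N$, using
\[
K=[M_{p,j-1},\;M_{p,j}],\qquad p=\begin{cases}i,&j=i+w,\\ j-w-1,&j>i+w.\end{cases}
\]
Note that $p\leq j-2$. We claim that, before each step, $M_{p,j}$ is the only block that may be nonzero outside bandwidth $w$. This holds at the first step. Given the claim, block columns $j-1$ and $j$ vanish above row $p$; at the first step this uses $M_{i-1,i-1+w}=0$ when $i>1$. Mixing these two columns therefore annihilates $M_{p,j}$ and creates nothing outside the band. Mixing rows $j-1$ and $j$ creates at most the block $M_{j-1,j+w}$ outside the band, which is the target of the next step. This proves the claim. The first step annihilates $M_{i,i+w}$ and leaves earlier rows alone, and later steps do not change rows $a\leq i$. The hypothesis for sweep $i+1$ follows.

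There are $O(N^2)$ steps, each involving $O(1)$ blocks, for a total of $O(N^2d^{\omega_0})=O(m^2d^\beta)$ operations.

For (2), omit the initial steps and run the same sweeps with $M_0=I$. Each step is now unitary. The argument above controls the upper triangle, and symmetry controls the lower one. It remains to form $YQ$. The steps in one sweep act on disjoint pairs of block indices, so $Q$ is a product of at most $2m/d$ matrices of bandwidth at most $2d$. Multiply neighboring factors in pairs for $\log(k/d)$ rounds. Round $l$ has $O(m/(2^ld))$ products of bandwidth $O(2^ld)$ and costs $O(m^2(2^ld)^\beta)$. As $\beta>0$, these costs sum to $O(m^2k^\beta)$. We are left with $O(m/k)$ factors of bandwidth at most $2k$, and applying them to $Y$ in turn costs $O(m^2k^\beta)$ as well.
\end{proof}

\begin{thm}\label{thm:bidiag}
Given any $n\times n$ definite pencil $(A,B)$, a deterministic, inverse-free algorithm computes in $O(n^{\omega_0})$ operations two tridiagonal matrices of the form $A'=S^HAS$ and $B'=S^HBS$, with $S$ invertible.
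\end{thm}
\begin{proof}
Let $m$ be the least power of two with $m\geq n$, so that $M=A+iB$ is trivially $m$-bidiagonal. Applying Proposition~\ref{prop:halve}(1) for $d=m/2,m/4,\ldots,1$ gives a bidiagonal $M'=S^HMS$ in $O(\sum_dm^2d^\beta)=O(n^{\omega_0})$ operations. Set $A'=\frac12(M'+M'^H)$ and $B'=\frac1{2i}(M'-M'^H)$.
\end{proof}

The matrix $S$ is never formed, and we will not need a bound on its condition number.

\subsection{Computing the Midpoint}
The endpoints of the definite arc correspond to two eigenvalues of the pencil. These may be closer to each other, and to other eigenvalues, than any accuracy we can afford. We therefore identify them by their positions in the sorted spectrum, which an inertia count determines exactly.

\begin{thm}\label{thm:angle}
Given a definite pencil $(A,B)$ and $\eta\in(0,1)$, a deterministic, inverse-free algorithm computes $\widehat u$ with $|\widehat u|=1$ and $|\widehat u-u_*|\leq\eta$ in $O(n^{\omega_0}+n\log^3(n)\log\log(n/\eta))$ operations.
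\end{thm}
\begin{proof}
Multiplying $A+iB$ by a unimodular number rotates the definite arc by that number. The $(1,1)$ entry of $A+iB$ is nonzero, so we may assume $A_{11}>0$ and $B_{11}=0$. The arc then lies in the open right half plane. It consists of the points $\nu(x)=(1+ix)/|1+ix|$ for which $A+xB$ is positive definite. Set $\nu(\pm\infty)=\pm i$.
\begin{enumerate}
\item Compute $(A',B')$ by Theorem~\ref{thm:bidiag}. The three-term recurrence for tridiagonal determinants gives the coefficients of $q(x)=\det(A'+xB')$ and of $\det(xI-B')$ in $O(n^2)$ operations. Descartes' rule of signs is exact for real-rooted polynomials, so the latter yields the number $p$ of positive eigenvalues of $B'$, and hence of $B$.

\item By Theorem~\ref{thm:stewart}, $A+xB$ is congruent to a diagonal matrix with entries $a_j+xb_j$. The roots $x_1\leq\cdots\leq x_r$ of $q$ are thus the numbers $-a_j/b_j$ with $b_j\neq0$. Put $x_0=-\infty$ and $x_{r+1}=\infty$. Since some $A+xB$ is positive definite, $a_j>0$ whenever $b_j=0$. Positive definiteness therefore holds exactly when $x$ lies above the $p$ roots with $b_j>0$ and below the others. As such $x$ exist, they form the interval $(x_p,x_{p+1})$. The endpoints of the arc are $u_-=\nu(x_p)$ and $u_+=\nu(x_{p+1})$.

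\item The roots of $q$ may be huge, so we change variables. Among $\sigma\in\{0,\ldots,n\}$ with $q(\sigma)\neq0$, choose one that minimizes
\[
\sum_{j=1}^r\frac1{(x_j-\sigma)^2}=\frac{q'(\sigma)^2}{q(\sigma)^2}-\frac{q''(\sigma)}{q(\sigma)} .
\]
One of these $n+1$ integers is at distance at least $\frac12$ from every root, so the minimum is at most $4n$. The roots $y_j=1/(x_j-\sigma)$ of $y^rq(\sigma+1/y)$ then lie in $[-2\sqrt n,2\sqrt n]$. Finding $\sigma$ and this polynomial takes $O(n^2)$ operations. Descartes' rule gives the number $\ell$ of its negative roots, and
\[
y_\ell\leq\cdots\leq y_1<0<y_r\leq\cdots\leq y_{\ell+1}.
\]
Hence the sign of each $y_j$ is known, and Corollary~\ref{cor:roots} approximates each $y_j$ to within $\tau=\eta/(8(1+n^2))$.

\item For $1\leq j\leq r$, the point $\nu(x_j)$ is the normalization of $\operatorname{sign}(y_j)(i+y_j(1+i\sigma))$. This number has modulus at least $(1+\sigma^2)^{-1/2}$, and the error in $y_j$ changes it by at most $\tau(1+\sigma^2)^{1/2}$. By the inequality
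\begin{equation}\label{eq:normalize}
\left|\frac z{|z|}-\frac{z'}{|z'|}\right|\leq\frac{2|z-z'|}{|z|},
\end{equation}
we obtain every $\nu(x_j)$, and in particular $u_\pm$, to within $\eta/4$.

\item Write $u_\pm=u_*e^{\pm i\alpha}$ with $0<\alpha\leq\pi/2$. Then
\[
(1+i)u_-+(1-i)u_+=2(\cos\alpha+\sin\alpha)u_* ,
\]
which has modulus at least $2$. We know the left side to within $\eta$, so by \eqref{eq:normalize} normalizing our approximation gives $\widehat u$.\qedhere
\end{enumerate}
\end{proof}

\section{Divide-and-Conquer for Definite Pencils}\label{sec:dnc}
With $\widehat u$ available, the pencil can be diagonalized by solving two Hermitian eigenvalue problems. By Proposition~\ref{prop:halve}(2), carrying $k$ rows through a complete tridiagonal reduction costs $O(n^2k^\beta\log(n))$. This is within our budget only when $k\leq n/\log^{1/\beta}(n)$, whereas we need $k=n$.

We close the gap recursively. Suppose a Hermitian matrix has been written as $UDU^H+\Gamma$, where $U$ is unitary, $D$ is diagonal, and $\Gamma$ has few nonzero columns. If $V\Lambda V^H$ is its eigendecomposition, then $W=U^HV$ satisfies
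\begin{equation}\label{eq:sylv}
DW-W\Lambda=-U^H\Gamma V .
\end{equation}
This relation is standard for low-rank modifications \cite{AG}. We use it as follows.
\begin{enumerate}
\item The right side involves only a few rows of $V$. These rows determine $W_{ij}$ unless $D_{ii}$ is very close to $\Lambda_{jj}$.
\item We cannot easily keep $D_{ii}$ away from $\Lambda_{jj}$, but we can keep the entries of $D$ away from one another, since $D$ is known. Each column of $W$ then has at most one undetermined entry.
\item The column sums of $W$ supply the missing entries, and they amount to the single extra row $(\mathbf 1^TU^H)V$.
\end{enumerate}
No gap between the entries of $\Lambda$ is required, which is why we can do without random perturbations.

\subsection{Recovering Eigenvectors from a Few Rows}
Matrices recovered in this way are only approximately unitary. The next lemma corrects this.

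\begin{lem}\label{lem:orth}
Let $H$ be Hermitian of order at most $m$ with $\nrm H\leq2$. Suppose $V$ is unitary, $\nrm{H-V\Lambda V^H}\leq\tau$, and $\nrm{\widehat V-V}\leq\tau<1$. If $\widehat V=UR$ is the QR factorization in which $R$ has positive diagonal, then $\nrm{H-U\Lambda U^H}\leq17\sqrt{m\tau}$.
\end{lem}
\begin{proof}
The singular values of $R$ lie in $[1-\tau,1+\tau]$, and hence so do its eigenvalues $R_{jj}$. Its off-diagonal part therefore has squared Frobenius norm at most $m[(1+\tau)^2-(1-\tau)^2]=4m\tau$. Thus $\nrm{U-V}\leq\nrm{I-R}+\tau\leq4\sqrt{m\tau}$, and
\[
\nrm{U^HHU-\Lambda}\leq\tau+2\nrm H\nrm{U-V}\leq17\sqrt{m\tau}.\qedhere
\]
\end{proof}

Fix a power of two $\mu$ with $\mu^\beta\geq4$; it depends only on $\omega_0$. The routine \ROWS{} (Algorithm~\ref{alg}) reduces a request for $k$ rows to requests for $k/\mu$ rows.

\begin{algorithm}[t]
\caption{Rows of a Hermitian Eigenvector Matrix (\ROWS)}\label{alg}
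\textbf{Input:} Matrices $H$ and $Y$, powers of two $m\geq k$, an accuracy $\epsilon\in(0,1]$, and a depth $t\geq0$.\\
\textbf{Requires:} $H$ is Hermitian and $k$-tridiagonal of order at most $m$, $\nrm H+\epsilon\leq2$, and $Y$ has at most $k$ rows. If $t\geq1$, then $(k/\mu^t)^2\geq4m$.\\
\textbf{Output:} A real diagonal $\Lambda$ and a matrix $\widehat Y$ as in Theorem~\ref{thm:rows}.
\begin{algorithmic}[1]
\If{$t=0$}
\State Reduce $H$ to a tridiagonal $T=Q^HHQ$ and form $YQ$, by repeated use of Proposition~\ref{prop:halve}(2)
\State \Return the output of Proposition~\ref{prop:tri} for $T$, $YQ$, and $\epsilon$
\EndIf
\State $k'=k/\mu$;\quad $b=(k')^2/(4m)$;\quad $\delta=\epsilon/(4m)$;\quad $\epsilon'=\epsilon^2/(10m)^4$
\State Reduce $H$ to a $b$-tridiagonal $H_1=Q^HHQ$ and form $YQ$, by repeated use of Proposition~\ref{prop:halve}(2)
\State Write $H_1=\diag(G_1,\ldots,G_p)+\Gamma$, where the $G_l$ are the diagonal blocks in the $k'$-partition
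\State $J=$ the set of indices of the nonzero columns of $\Gamma$
\For{$l=1:p$}
\State $[D_l,\widehat V_l]=\ROWS(G_l,I,k',k',\epsilon',t-1)$
\State $U_l=$ the unitary factor of $\widehat V_l$, as in Lemma~\ref{lem:orth}
\EndFor
\State $U=\diag(U_1,\ldots,U_p)$;\quad $D=\diag(D_1,\ldots,D_p)$
\State For every $j$, add $j\delta$ to the $j$-th smallest diagonal entry of $D$, breaking ties by index
\State $H_2=UDU^H+\Gamma$;\quad $Y_2=\begin{pmatrix}I(J,:)\\ \mathbf 1^TU^H\end{pmatrix}$
\State $[\Lambda,\widehat Y_2]=\ROWS(H_2,Y_2,m,k',\epsilon',t-1)$; let $s^T$ be the last row of $\widehat Y_2$ and $Z$ the rest
\State $F=-(U^H\Gamma(:,J))Z$
\State $\widehat W_{ij}=F_{ij}/(D_{ii}-\Lambda_{jj})$ for all $(i,j)$ with $|D_{ii}-\Lambda_{jj}|\geq\delta/2$\label{line:div}
\State $\widehat W_{ij}=s_j-\sum_{l\neq i}\widehat W_{lj}$ for all other $(i,j)$\label{line:sum}
\State \Return $\Lambda$ and $\widehat Y=((YQ)U)\widehat W$
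\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:rows}
If the requirements of Algorithm~\ref{alg} hold and $[\Lambda,\widehat Y]=\ROWS(H,Y,m,k,\epsilon,t)$, then there is a unitary $V$ with
\[
\nrm{H-V\Lambda V^H}\leq\epsilon\qquad\text{and}\qquad\nrm{\widehat Y-YV}\leq\epsilon\nrm Y .
\]
\end{thm}
\begin{proof}
We argue by induction on $t$. The case $t=0$ follows from Propositions~\ref{prop:halve} and~\ref{prop:tri}, so let $t\geq1$.
\begin{enumerate}
\item The requirement on $t$ makes $b$ a power of two with $1\leq b\leq k'/4$. That requirement is inherited by all recursive calls, since $k'/\mu^{t-1}=k/\mu^t$ and $k'\leq m$.

\item Each $G_l$ has order at most $k'$ and norm at most $\nrm H$, so the calls in the loop are valid. By induction and Lemma~\ref{lem:orth}, $\nrm{G_l-U_lD_lU_l^H}\leq17\sqrt{m\epsilon'}\leq\epsilon/4$. The subsequent shifts change $D$ by at most $m\delta=\epsilon/4$ and leave its diagonal entries at least $\delta$ apart. Hence $\nrm{H_1-H_2}\leq\epsilon/2$. Moreover, line~\ref{line:sum} applies to at most one entry in each column, so $\widehat W$ is well defined.

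\item Since $H_1$ is $b$-tridiagonal, each boundary between two sets of the $k'$-partition contributes at most $2b$ indices to $J$. Thus $|J|\leq2bm/k'=k'/2$, and $Y_2$ has at most $k'$ rows. Also, $H_2$ is $k'$-tridiagonal and $\nrm{H_2}+\epsilon'\leq\nrm H+\epsilon\leq2$. The last recursive call is therefore valid. As $\nrm{Y_2}\leq\sqrt{1+m}\leq m$, there is a unitary $V_2$ such that, with $W=U^HV_2$,
\begin{equation}\label{eq:induct}
\nrm{H_2V_2-V_2\Lambda}\leq\epsilon',\qquad\nrm{Z-V_2(J,:)}\leq m\epsilon',\qquad\nrm{s^T-\mathbf 1^TW}\leq m\epsilon'.
\end{equation}
The unitary matrix $V=QV_2$ satisfies $\nrm{H-V\Lambda V^H}\leq\epsilon/2+\epsilon'\leq\epsilon$.

\item Because $\Gamma V_2=\Gamma(:,J)V_2(J,:)$, the perturbed form of \eqref{eq:sylv} is
\[
DW-W\Lambda-F=U^H(H_2V_2-V_2\Lambda)+U^H\Gamma(:,J)\big(Z-V_2(J,:)\big).
\]
By \eqref{eq:induct} and $\nrm\Gamma\leq2\nrm{H_1}\leq4$, the right side has norm at most $5m\epsilon'$. Each entry set in line~\ref{line:div} therefore differs from the corresponding entry of $W$ by at most $10m\epsilon'/\delta$. Each entry set in line~\ref{line:sum} differs by at most $(m-1)\cdot10m\epsilon'/\delta+m\epsilon'\leq10m^2\epsilon'/\delta$. Consequently,
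\[
\nrm{\widehat W-W}\leq\frac{10m^3\epsilon'}{\delta}=\frac{40m^4\epsilon'}{\epsilon}\leq\epsilon .
\]
\end{enumerate}
Since $\widehat Y-YV=YQU(\widehat W-W)$, the second bound follows.
\end{proof}

Each level of the recursion squares the accuracy parameter and doubles the combined size of the subproblems. It also halves the dense work, so about $\log\log(n)$ levels are enough.

\begin{thm}\label{thm:herm}
Let $H$ be an $n\times n$ Hermitian matrix with $\nrm H\leq1$, and let $\epsilon\in(0,1)$. A deterministic, inverse-free algorithm computes a unitary $U$ and a real diagonal $\Lambda$ with $\nrm{H-U\Lambda U^H}\leq\epsilon$ in $O(n^{\omega_0}+n\log^4(n)\log\log(1/\epsilon))$ operations.
\end{thm}
\begin{proof}
Let $N$ be the least power of two with $N\geq\max\{n,2\}$. Set $t=\lceil\log\log N\rceil$ and $\epsilon_0=\epsilon^2/(289N)$. The requirement $(N/\mu^t)^2\geq4N$ fails for only finitely many $N$, and for those we use $t=0$ instead, which affects only the implied constant. Call $\ROWS(H,I,N,N,\epsilon_0,t)$ and apply Lemma~\ref{lem:orth} to the result. By Theorem~\ref{thm:rows}, the error is at most $17\sqrt{N\epsilon_0}=\epsilon$.

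To count operations, give a call with parameters $(m,k)$ the \textit{size} $m$ and the \textit{weight} $m^2k^\beta$. Its children are at most $m/k'$ calls with parameters $(k',k')$ and one call with parameters $(m,k')$. Their total size is at most $2m$, and their total weight is at most
\[
m(k')^{1+\beta}+m^2(k')^\beta\leq2\mu^{-\beta}m^2k^\beta\leq\tfrac12m^2k^\beta .
\]
The calls $j$ levels below the root all have $k=N/\mu^j$. Their total size is at most $2^jN$ and their total weight is at most $2^{-j}N^{\omega_0}$.

A call on level $j<t$ halves the block size $\log(k/b)=O(j+1)$ times, because $k/b=4\mu^2m/k\leq4\mu^{j+2}$. Each halving costs $O(m^2k^\beta)$. The rest of its non-recursive work obeys the same bound, since $U$ is block diagonal with blocks of order at most $k$ and every other product has a dimension at most $k$. These levels together cost
\[
O\Big(N^{\omega_0}\sum_{j\geq0}(j+1)2^{-j}\Big)=O(n^{\omega_0}).
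\]

A call on level $t$ performs at most $\log N$ halvings. Together with the first term in Proposition~\ref{prop:tri}, these contribute $O(2^{-t}N^{\omega_0}\log N)=O(n^{\omega_0})$ over the whole level. For the second term, let $\epsilon_j$ be the smallest accuracy parameter on level $j$ and put $c=(10N)^4$. Then $\epsilon_{j+1}/c\geq(\epsilon_j/c)^2$, so $\epsilon_t\geq(\epsilon_0/c)^{2^t}$ and $\log\log(N/\epsilon_t)=O(\log\log(n/\epsilon))$. The total size on level $t$ is $O(n\log n)$, so this term contributes $O(n\log^4(n)\log\log(n/\epsilon))$. Finally, $\log\log(n/\epsilon)=O(\log\log n+\log\log(1/\epsilon))$, and the first summand is absorbed by $O(n^{\omega_0})$.
\end{proof}

\subsection{Diagonalizing the Pencil}
We now combine Theorems~\ref{thm:angle} and~\ref{thm:herm} through the classical reduction to a standard eigenvalue problem. When $\gamma(A,B)$ is far below the working accuracy, $C(\widehat u)$ may be slightly indefinite. A small shift repairs this without reference to $\gamma(A,B)$.

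\begin{thm}[Main Result]\label{thm:main}
Let $(A,B)$ be an $n\times n$ definite pencil with $\nrm A,\nrm B\leq1$, and let $\xi\in(0,1)$. There is a deterministic, inverse-free, exact-arithmetic algorithm that, given only $A$, $B$, and $\xi$, uses
\[
O\big(n^{\omega_0}+n\log^4(n)\log\log(1/\xi)\big)
\]
operations and returns an invertible $X$ with unit columns, real diagonal $\Lambda_A$ and $\Lambda_B$, and a number $\widehat\gamma$, such that:
\begin{enumerate}
\item $\nrm{X^HAX-\Lambda_A}\leq\xi$ and $\nrm{X^HBX-\Lambda_B}\leq\xi$.
\item The pencil $(\widetilde A,\widetilde B)=(X^{-H}\Lambda_AX^{-1},X^{-H}\Lambda_BX^{-1})$ is definite, and $\nrm{A-\widetilde A},\nrm{B-\widetilde B}\leq\xi/n$.
\item $\kappa_2(X)\leq2\sqrt{n/\gamma(A,B)}$.
\item $\frac12\gamma(A,B)\leq\widehat\gamma\leq\gamma(A,B)+\xi$.
\end{enumerate}
\end{thm}
\begin{proof}
Write $\gamma=\gamma(A,B)$ and set $\eta=\xi/(10n)$. Compute $\widehat u=c+is$ by Theorem~\ref{thm:angle} and form
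\[
C=cA+sB,\qquad G=-sA+cB .
\]
Then $A=cC-sG$ and $B=sC+cG$, and $\nrm C,\nrm G\leq\sqrt2$. Theorem~\ref{thm:stewart} and Lemma~\ref{lem:mid} give $\frac\gamma2-\sqrt2\eta\leq\lambda_{\min}(C)\leq\gamma$.

Apply Theorem~\ref{thm:herm} to $C/2$ with accuracy $\eta/2$, obtaining a unitary $U$ and a diagonal $\Sigma_0$ with $\nrm{C-U\Sigma_0U^H}\leq\eta$. Let $\Sigma=\Sigma_0+4\eta I$, and let $\widehat\gamma$ be its smallest diagonal entry. By Weyl's inequality,
\begin{equation}\label{eq:sigma}
\tfrac\gamma2+\eta\leq\widehat\gamma\leq\gamma+5\eta\qquad\text{and}\qquad\nrm\Sigma\leq\sqrt2+5\eta\leq2 ,
\end{equation}
which proves (4).

Next, form $H=\Sigma^{-1/2}U^HGU\Sigma^{-1/2}$, which has norm at most $2/\eta$. Applying Theorem~\ref{thm:herm} to $\eta H/2$ with accuracy $\eta^2/2$ gives a unitary $V$ and a diagonal $\Lambda$ with $\nrm{H-V\Lambda V^H}\leq\eta$. Let $X_0=U\Sigma^{-1/2}V$, let $\Delta$ be the diagonal matrix of its column norms, and return
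\[
X=X_0\Delta^{-1},\qquad\Lambda_A=\Delta^{-2}(cI-s\Lambda),\qquad\Lambda_B=\Delta^{-2}(sI+c\Lambda).
\]
We have made one call to Theorem~\ref{thm:angle} and two to Theorem~\ref{thm:herm}, all with accuracy parameter at least $\eta^2/2$, along with $O(1)$ matrix products. This gives the operation count.

For the error bounds, define
\[
\widetilde C=U\Sigma U^H,\qquad\widetilde G=U\Sigma^{1/2}V\Lambda V^H\Sigma^{1/2}U^H .
\]
These satisfy $X_0^H\widetilde CX_0=I$ and $X_0^H\widetilde GX_0=\Lambda$, so $\widetilde A=c\widetilde C-s\widetilde G$ and $\widetilde B=s\widetilde C+c\widetilde G$. We have $\nrm{C-\widetilde C}\leq5\eta$ and $\nrm{G-\widetilde G}\leq\nrm\Sigma\,\eta\leq2\eta$. Hence $\widetilde A$ and $\widetilde B$ are within $7\eta\leq\xi/n$ of $A$ and $B$. The combination $c\widetilde A+s\widetilde B=\widetilde C$ is positive definite, which completes (2). Item (1) follows from (2), because unit columns imply $\nrm X^2\leq n$.

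Finally, \eqref{eq:sigma} gives $\kappa_2(X_0)^2=\kappa_2(\Sigma)\leq4/\gamma$. Since $\nrm{X^{-1}}\leq\nrm\Delta\nrm{X_0^{-1}}\leq\kappa_2(X_0)$, we obtain (3).
\end{proof}

\section{Comparison with Existing Methods}\label{sec:compare}
For all parameter values, \eqref{eq:new} is smaller than \eqref{eq:old} by a factor of order at least $\log(n/\xi)$. Theorem~\ref{thm:main} also drops the randomness, the input $\gamma$, and the restriction $\xi<n\gamma/\sqrt2$. Its relation to other work is as follows.
\begin{itemize}
\item For Hermitian matrices, Theorem~\ref{thm:herm} improves both terms in the exact-arithmetic bound of Sobczyk \cite{Sob}, whose algorithm likewise combines Sch\"onhage's reduction with a Gu--Eisenstat solver. The finite-precision results of Shah \cite{Shah} for Hermitian matrices, and of Sobczyk, Mladenovi\'c, and Luisier \cite{SML} for pencils with $B$ positive definite, concern a different model and are not superseded.
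\item An additive $\log\log(1/\xi)$ term appears in work of Pan and Chen \cite{PC}, who solve the standard eigenproblem in $O(n^3+n\log^2(n)\log\log(1/\xi))$ operations and, for generic matrices, lower the first term to $O(n^{\omega_0}\log n)$. Their second term has two fewer logarithms than ours. If only eigenvalues are wanted and elimination is allowed, a leading term of $O(n^{\omega_0})$ is already available through the characteristic polynomial \cite{NP}. Our contribution is to reach it for a full diagonalization with controlled conditioning, for every definite pencil, and without inversion.
\item Congruence reductions of symmetric pairs to tridiagonal form in $O(n^3)$ operations were developed by Garvey et al.\ \cite{Garvey} and Tisseur \cite{Tisseur}. They do not assume definiteness, which Theorem~\ref{thm:bidiag} uses to exclude breakdown in a fast block reduction.
\item Deterministic substitutes for random perturbations were recently found by Colbrook \cite{Colbrook} for general matrices, at a cost of $O(n^3\,\mathrm{polylog}(n/\xi))$, and by Zhu and Nie \cite{ZN} for Hermitian tridiagonal matrices. Our algorithm only needs to separate the entries of diagonal matrices.
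\end{itemize}

\subsection{A Lower Bound}
We close by showing that no method has a better dependence on $\xi$. Doubly logarithmic lower bounds are known for approximating polynomial roots \cite{Renegar} and square roots \cite{BMST} in models without a square-root operation. Exact square roots make the case $n=2$ solvable at constant cost, so another obstruction is needed. We use a quantitative form of the classical monodromy proof that angles cannot be trisected with square roots.

\begin{thm}\label{thm:lower}
Fix $n\geq3$. Consider a possibly randomized algorithm, which may use arbitrary real constants depending on $\xi$. Suppose that for every Hermitian $A$ with $\nrm A\leq1$, and for $B=I$, it returns with probability at least $\frac12$ a matrix $X$ with unit columns and real diagonal $\Lambda_A,\Lambda_B$ satisfying \eqref{eq:goal}. Then its worst-case operation count is $\Omega(\log\log(1/\xi))$ as $\xi\to0$.
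\end{thm}
\begin{proof}
For $z$ on the semicircle $|z|=1$, $\re z\leq0$, take
\[
A=\diag\left(\tfrac14(S_z+S_z^H),\,I_{n-3}\right),\qquad S_z=\begin{pmatrix}0&1&0\\0&0&1\\z&0&0\end{pmatrix}.
\]
The matrix $S_z$ is unitary, and its eigenvalues are the cube roots of $z$. If $\zeta$ is the root nearest $-1$, then $x_*=4\lambda_{\min}(A)=\zeta+\zeta^{-1}$ lies in $[-2,-\sqrt3]$, and $\zeta=(z+x_*)/(x_*^2-1)$.

When the algorithm succeeds, unit columns and \eqref{eq:goal} force $\nrm{X^HX-I}\leq2\xi$. Thus $X$ is within $2\xi$ of a unitary matrix, and Weyl's inequality shows that $x=4\min_j(\Lambda_A)_{jj}$ is within $O(\xi)$ of $x_*$. For small $\xi$, the quantities
\[
f=\frac{z+x}{x^2-1}\qquad\text{and}\qquad g=\frac{f^3}z-1
\]
then satisfy $|g|\leq c_0\xi$, where $c_0$ is absolute. Let $s$ bound the number of operations that produce $x$ from $\re z$ and $\im z$. We can take $s$ to be the cost of the algorithm plus $O(n^2)$. By averaging, we may fix the random draws so that the algorithm succeeds on a set of arc length at least $\pi/2$. Put $N=4^{s+3}$.
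\begin{enumerate}
\item \textit{The computation is algebraic.} On the circle, $\re z$ and $\im z$ are rational functions of $z$. A nonzero algebraic function has finitely many zeros. By induction on the number of operations, removing finitely many points therefore splits the semicircle into arcs, on each of which the algorithm follows one path and all computed values are analytic algebraic functions of $z$. Keep only the arcs containing a success. On each, the computed values generate a field $L$, obtained from $\mathbb C(z)$ by at most $s$ quadratic extensions, that contains $f$ and $g$.

On the Riemann surface of $L$, the two inputs have at most $2^{s+1}$ poles each, counted with multiplicity. An operation at most doubles the largest pole count. Thus $x$ has at most $2^{2s+1}$ poles, and $g$ has at most $N$. The irreducible polynomial $P(z,w)=\sum_jp_j(z)w^j$ with $P(z,g)=0$ consequently has degree at most $N$ in each variable.

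After embedding $L$ in a fixed algebraic closure of $\mathbb C(z)$, the element $g$ is determined by the outcomes of the comparisons and the signs of the square roots. Up to scaling, at most $3^s\leq N$ polynomials $P$ occur. One of them therefore accounts for a set $E$ of successful inputs of length greater than $1/N$. Fix this $P$.

\item \textit{Choosing a loop.} The nonzero $p_j$ have at most $2N^2$ zeros in total. Let $\rho=N^{-4}$. The unimodular $z_0$ for which the segment $[z_0,2z_0]$ passes within $\rho$ of a given zero form a set of length at most $4\rho$. Since $8N^2\rho<1/N$, some $z_0\in E$ has its segment at distance at least $\rho$ from all of the zeros. Likewise, since $4N^2\rho<1$, so does some circle $|z|=R$ with $1<R<2$. Both choices range over sets of positive measure, so we may also avoid the finitely many points lying under branch points of the fields $L$ or poles of the functions $f$.

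Let $\mathcal K$ be the loop that runs from $z_0$ out to this circle, once around it, and back. On $\mathcal K$ we have $|z-z_0|\leq3$. Factoring each nonzero $p_j$ then shows that
\[
\Theta^{-1}\leq\frac{|p_j(z)|}{|p_j(z_0)|}\leq\Theta\quad\text{for }z\in\mathcal K,\qquad\text{where }\Theta=(4/\rho)^N .
\]

\item \textit{The error stays small along the loop.} For $i\neq j$, two nonzero terms $|p_i(z_0)|\tau^i$ and $|p_j(z_0)|\tau^j$ are within a factor $2N\Theta^2$ of each other only for $\log\tau$ in an interval of length at most $2\log(2N\Theta^2)$. These intervals have total length $O(N^3\log N)$. Suppose that $\log(1/(2c_0\xi))$ exceeds this total. Then some $\tau\in(c_0\xi,\frac12)$ avoids all of them. For $z\in\mathcal K$ and $|w|=\tau$, one term of $P(z,w)$ exceeds each of the at most $N$ others by a factor $2N$, so $P(z,w)\neq0$. Since $|g(z_0)|<\tau$, the analytic continuation of $g$ satisfies $|g|<\tau<\frac12$ along any number of traversals of $\mathcal K$.

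\item \textit{Winding numbers.} The Galois closure of a tower of quadratic extensions has degree a power of two. Hence $f$ returns to its initial branch after $2^a$ traversals, for some $a\geq0$. Along this closed path $f^3=z(1+g)$, where $z$ winds $2^a$ times around the origin and $1+g$ does not wind at all. It follows that $3$ divides $2^a$, which is impossible.
\end{enumerate}
The supposition in step 3 is therefore false. Thus $\log(1/\xi)=O(N^4)=O(2^{8s})$, which gives $s\geq\frac18\log\log(1/\xi)-O(1)$.
\end{proof}

\section{Conclusion}
In exact arithmetic, every definite pencil can be diagonalized deterministically and without inversion at the cost of a constant number of matrix products, plus a term that is nearly linear in $n$ and doubly logarithmic in the accuracy. The Crawford number affects the conditioning of the answer but not our bound on the work. Several questions remain open:
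\begin{enumerate}
\item Is there a floating-point counterpart of Theorem~\ref{thm:main}? The congruences in Lemma~\ref{lem:local} may be ill-conditioned, and computations with polynomial coefficients can require high precision.
\item What is the correct coefficient of $\log\log(1/\xi)$ as $n$ grows? Theorem~\ref{thm:lower} does not address the factor $n\log^4(n)$.
\item Can the same operation count be achieved with the parallelism and low communication cost that motivate spectral divide-and-conquer?
\end{enumerate}

\appendix
\section{The Tridiagonal Eigensolver}\label{sec:appendix}
This appendix proves Proposition~\ref{prop:tri}. The splitting is Cuppen's \cite{Cuppen}, and adjusting a rank-one term so that approximate eigenvalues become exact is the idea of Gu and Eisenstat \cite{GE}. Roots are found by bisection on a logarithmic scale followed by Newton's method, in the spirit of \cite{Ye}. We also use the fact that a polynomial of degree $m$ can be evaluated at $m$ points in $O(m\log^2m)$ operations \cite[Chapter 10]{GG}.

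\begin{lem}\label{lem:rankone}
Let $D$ be real diagonal of order $m$ and let $z\in\mathbb C^m$, with $\nrm D,\nrm z\leq1$. For $\epsilon\in(0,1]$, a unitary $W$ and a real diagonal $\Lambda$ with $\nrm{D+zz^H-W\Lambda W^H}\leq\epsilon$ can be computed in $O(m^2+m\log^2(m)\log\log(m/\epsilon))$ operations.
\end{lem}
\begin{proof}
After a permutation and a diagonal unitary similarity, the entries of $D$ satisfy $d_1\leq\cdots\leq d_m$ and all $z_i\geq0$. Set $\delta=\epsilon/(16m)$, and replace $d_i$ by $d_i+i\delta$ and $z_i$ by $z_i+\delta$ for each index $i$. This changes the matrix by at most $4m\delta=\epsilon/4$. We now have $\delta\leq d_{i+1}-d_i\leq4$, $z_i\geq\delta$, and $\nrm z^2\leq2$. The eigenvalues $\lambda_j$ are the zeros of
\[
f(x)=1+\sum_{i=1}^m\frac{z_i^2}{d_i-x},
\]
which is increasing on every interval free of poles. Putting $d_{m+1}=d_m+4$, we have $\lambda_j\in(d_j,d_{j+1})$ and $\lambda_m\leq d_m+2$.

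The sign of $f$ at the midpoint of $(d_j,d_{j+1})$ identifies a pole $d_l$ nearest to $\lambda_j$, where $l=m$ if $j=m$. Let $\rho_j=|\lambda_j-d_l|$. Every other pole is at least $\delta/2$ away from $\lambda_j$, so $f(\lambda_j)=0$ gives $z_l^2/\rho_j\leq1+4/\delta\leq5/\delta$. Therefore
\[
\delta^3/5\leq\rho_j\leq(d_{j+1}-d_j)/2\leq2 .
\]
One evaluation of $f$ compares $\rho_j$ with the geometric mean of its current bounds, and so replaces their ratio by its square root. After $O(\log\log(1/\delta))$ evaluations the ratio is at most $3/2$, which provides a point $x$ with $|x-\lambda_j|\leq\rho_j/2$.

For any such $x$, the weights $\pi_i=z_i^2(d_i-x)^{-2}/f'(x)$ are positive and sum to one. Expanding $f(x)=f(x)-f(\lambda_j)$ gives
\[
x-\frac{f(x)}{f'(x)}-\lambda_j=(x-\lambda_j)^2\sum_i\frac{\pi_i}{d_i-\lambda_j}.
\]
A Newton step thus replaces $|x-\lambda_j|/\rho_j$ by at most its square. After $O(\log\log(1/\delta))$ steps we obtain $\widehat\lambda_j$ with $|\widehat\lambda_j-\lambda_j|\leq\delta\rho_j$.

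We treat all $j$ together. The coefficients of the numerator and denominator of $f$ are computed once, in $O(m^2)$ operations. Each round of $m$ evaluations of $f$ and $f'$ then costs $O(m\log^2m)$.

Finally, evaluating $\det(D+zz^T-xI)$ at $x=d_i$ gives the first formula below, and we define $\widehat z_i>0$ by the second:
\[
z_i^2=\frac{\prod_j(\lambda_j-d_i)}{\prod_{l\neq i}(d_l-d_i)},\qquad\widehat z_i^{\,2}=\frac{\prod_j(\widehat\lambda_j-d_i)}{\prod_{l\neq i}(d_l-d_i)} .
\]
Their ratio $\widehat z_i^{\,2}/z_i^2$ lies in $[(1-\delta)^m,(1+\delta)^m]$. Hence $|\widehat z_i-z_i|\leq m\delta z_i$ and $\nrm{\widehat z\widehat z^T-zz^T}\leq6m\delta\leq\epsilon/2$. The polynomials $\det(D+\widehat z\widehat z^T-xI)$ and $\prod_j(\widehat\lambda_j-x)$ have the same leading coefficient and agree at $d_1,\ldots,d_m$, so they are equal. The distinct numbers $\widehat\lambda_j$ are therefore the exact eigenvalues of $D+\widehat z\widehat z^T$. Its orthogonal eigenvectors have entries $\widehat z_i/(d_i-\widehat\lambda_j)$, and normalizing them gives $W$ in $O(m^2)$ operations.
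\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tri}]
We may assume that $m$ is a power of two and, after a diagonal unitary similarity, that the off-diagonal entries of $T$ are nonnegative. Split $T$ at its middle index $l$ as
\[
T=\diag(T_1,T_2)+a\,vv^T,\qquad a=T_{l,l+1}\leq2,\quad v=e_l+e_{l+1},
\]
and recur down to order one. Every subproblem is a principal submatrix of the original $T$ with its first and last diagonal entries lowered by at most $2$ each, so its norm is at most $6$. Each subproblem returns its approximate eigenvalues, the first and last rows of its unitary matrix, and the product of the corresponding columns of $Y$ with that matrix.

Suppose the two halves have eigenvalue matrices $\Lambda_1,\Lambda_2$ and unitary matrices $V_1,V_2$. The last row of $V_1$ and the first row of $V_2$ determine $z=\sqrt a\,\diag(V_1,V_2)^Hv$. After scaling by a constant, Lemma~\ref{lem:rankone} diagonalizes $\diag(\Lambda_1,\Lambda_2)+zz^H$ with error at most $\epsilon/m$, using a unitary $W$. We take $V=\diag(V_1,V_2)W$, without forming it. The error at this node is at most $\epsilon/m$ plus the larger error of its children, so the error at the root is at most $\epsilon$.

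For each power of two $h\leq m$, one level of the recursion has at most $m/h$ nodes of order at most $h$. The required rows at such a node come from multiplying at most $k+2$ rows by $W$. This costs $O(h^2k^\beta)$ if $h\geq k$ and $O(kh^{1+\beta})$ otherwise. Summing over all nodes gives $O(m^2k^\beta)$. The calls to Lemma~\ref{lem:rankone} add $O(m^2+m\log^3(m)\log\log(m/\epsilon))$.
\end{proof}

\end{document}
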